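# The Exact Limits of Causal Discovery with Variables of Large Support

Claude

*Autonomous unpublished manuscript*

## Abstract

Conditional independence (CI) tests are unreliable when they condition on a variable with large support, and no valid test has power when that variable is continuous. A recent remedy is to condition only on a collection $\mathcal C$ of safe sets and to learn the causal graph up to $\mathcal C$-Markov equivalence. We ask whether this is all that can be learned, and we give an exact answer when $\mathcal C$ consists of the sets of small-support variables. We prove that two causal graphs are indistinguishable by all statistical tests if and only if they remain $\mathcal C$-Markov equivalent after every deletion of small-support variables. We call this *hereditary $\mathcal C$-Markov equivalence*. It is generated by three local moves, and its classes are represented by an essential graph computable in polynomial time. We give an algorithm that learns this graph on an open and dense set of distributions, with a sample size that depends on a coarse histogram and not on the size of the large supports. No valid procedure can exclude a member of the class. The gain can be large: with a single large-support variable, one $\mathcal C$-Markov equivalence class on $\mathbf V$ can split into $2^{\Omega(|\mathbf V|^2)}$ learnable classes.

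## 1 INTRODUCTION

The classical limit of causal discovery from observational data is the Markov equivalence class (Verma and Pearl, 1990). Reaching it requires CI tests with arbitrary conditioning sets. Many datasets contain variables with a few states alongside variables that are continuous or have very many states. Conditioning on the latter leaves almost no samples in each stratum.

Lee, Ribeiro and Kocaoglu (2025) propose to use only conditioning sets from a collection $\mathcal C$. Their $\mathcal C$-PC algorithm targets the resulting $\mathcal C$-Markov equivalence class. A principal use is to exclude some variables from all conditioning sets (their Sections 3.5 and 4.2). This describes what one family of tests reveals. It leaves open how much of the discarded structure is really lost, and how much another method could recover.

**Related work.** Equivalence under restricted conditioning was studied for marginal independence by Textor et al. (2015), and for conditioning sets of bounded size by Wienöbst and Liśkiewicz (2020) and Kocaoglu (2023). These characterizations are relative to a CI oracle.

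On the statistical side, Shah and Peters (2020) show that a valid test of one CI statement has no power when the conditioning variable is continuous. Their proof hides information in the low-order digits of that variable. Canonne et al. (2018) and Kim et al. (2022) prove lower bounds for discrete conditioning variables. Boeken et al. (2026) characterize testability of general hypotheses through the weak topology. Boeken et al. (2024) show that faithful distributions are open and dense in total variation, and we use the same notion of typicality.

Our problem is also related to graphs with hidden variables. Such graphs imply inequality constraints (Pearl, 1995), some of which can be found by deleting vertices, a criterion known as e-separation (Evans, 2012). Several operations are known to preserve their models (Henson et al., 2014; Evans, 2016). We know of no general characterization of their equivalence. Ansanelli et al. (2025) settle three observed variables and part of the case of four.

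**Our results.** We determine the equivalence class that can be learned, for all DAGs and all partitions of the variables into small and large.

1. Theorem 3.5 characterizes statistical indistinguishability in three ways: by separation statements, by local moves, and by the skeleton and unshielded colliders of a normal form. It accounts for all tests, including those based on inequality constraints.
2. Theorem 3.10 shows that the class can be learned from a single typical distribution, and that no valid procedure can refine it.
3. Proposition 3.8 shows that the class can be exponentially finer than the $\mathcal C$-Markov equivalence class.

As a first step, we apply the hiding argument of Shah and Peters along a DAG. This turns indistinguishability into an equivalence problem for certain hidden-variable models. Our main work is to solve that problem, and to show that typical distributions reveal the constraints involved.

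## 2 BACKGROUND

Bold capitals denote sets of vertices, and $X_v$ is the variable at vertex $v$. All variables are observed. Standard graphical facts are collected in Appendix A.

We fix a partition $\mathbf V=\mathbf S\cup\mathbf L$. A *small* variable $v\in\mathbf S$ takes values in $\{0,\dots,d_v-1\}$, where $d_v\ge2$. A *large* variable $v\in\mathbf L$ takes values in $[0,1)$. Large finite supports are treated in Section 3.3. All distributions have a density with respect to the product of the counting and Lebesgue measures.

The model $\mathcal M(D)$ of a DAG $D$ is the set of distributions whose density is a product of conditional densities, or *kernels*, of each $X_v$ given its parents. No smoothness is assumed. Throughout, $\mathcal C$ is the collection of all subsets of $\mathbf S$.

**Definition 2.1** ($\mathcal C$-Markov equivalence; Lee et al., 2025). Let $\mathcal I(D)$ be the set of d-separation statements $(x\perp\!\!\!\perp y\mid\mathbf C)_D$ with $\mathbf C\in\mathcal C$. We write $D\sim_{\mathcal C}D'$ if $\mathcal I(D)=\mathcal I(D')$.

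**Definition 2.2** (Indistinguishability). A DAG $D$ is *refutable* at a distribution $Q$ if, for some $n$, a test $\varphi$ of $n$ i.i.d. samples with values in $[0,1]$ satisfies
$$\mathbb E_{Q^n}\varphi>\sup_{P\in\mathcal M(D)}\mathbb E_{P^n}\varphi .$$
Two DAGs are *indistinguishable* if neither is refutable at any distribution in the model of the other.

**Definition 2.3** (Histograms). For $r\ge1$, the histogram $P^{[r]}$ is the law obtained from $P$ by replacing each large $X_v$ with $\lfloor2^rX_v\rfloor$. It has $N_r=2^{r|\mathbf L|}\prod_{v\in\mathbf S}d_v$ cells. We put $\mathcal M_r(D)=\{P^{[r]}:P\in\mathcal M(D)\}$.

## 3 LEARNING CAUSAL GRAPHS WITH VARIABLES OF LARGE SUPPORT

Consider the DAG with edges $q\to a\to b$ and $a\leftarrow u\to b$, where only $u$ is large. Adding $q\to b$ gives a $\mathcal C$-Markov equivalent DAG, because separating $q$ from $b$ requires conditioning on $u$. Now suppose that the data show $X_a$ to be nearly constant, while $X_q$ and $X_b$ are strongly dependent. The dependence cannot pass through $a$, so the first DAG is refuted. A constant variable behaves like a deleted vertex, which suggests the following definition. Proofs not given here are in Appendix B.

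**Definition 3.1** (Hereditary $\mathcal C$-Markov equivalence). Let $\mathcal J(D)$ be the set of triples $(\mathbf K,\mathbf C,\{x,y\})$ such that $\mathbf K,\mathbf C\subseteq\mathbf S$ are disjoint, $x,y\notin\mathbf K\cup\mathbf C$, and $\mathbf C$ d-separates $x$ and $y$ in $D-\mathbf K$. Two DAGs are *hereditarily $\mathcal C$-Markov equivalent*, written $D\approx D'$, if $\mathcal J(D)=\mathcal J(D')$.

These triples are the e-separations of Evans (2012) that delete and condition on small variables only.

**Definition 3.2** (Anchors and moves). A vertex is an *anchor* if it has no large parent. A *move* is one of the following operations or its inverse.

- **M0.** Reverse an edge $x\to y$ with $Pa(y)=Pa(x)\cup\{x\}$.
- **M1.** If $x\to w\to y$ and $w$ is large, add $x\to y$.
- **M2.** If $x\ne y$, $x$ is not an anchor, and $Pa(x)\subseteq Pa(y)$, add $x\to y$.

**Intuition of Definition 3.2.** A large variable can carry everything it has seen in its low-order digits. In M1, $w$ forwards $x$ to $y$. In M2, a large parent supplies the noise of $x$, so $y$ can recompute $x$. Move M0 is covered edge reversal (Chickering, 1995). Moves M1 and M2 are analogues of hidden-variable rules of Evans (2016) and Henson et al. (2014). All three preserve acyclicity.

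**Definition 3.3** (Views and blocks). A set of vertices is *closed* if

- **(C1)** it contains the parents of each of its large members, and
- **(C2)** it contains every non-anchor whose parents it contains.

Let $\langle\mathbf T\rangle$ be the smallest closed superset of $\mathbf T$, and let $\mathrm{view}(v)=\langle Pa(v)\rangle$. The *block* of a small anchor $a$ is $\{a\}$. The block of a large anchor $a$ is $\langle\{a\}\rangle\setminus Pa(a)$. A vertex that lies in no block is *bound*.

**Definition 3.4** (Normal form). The graph $\mathcal N(D)$ has the following parent sets.

1. Order each block, starting with its anchor $a$. The parents of a member are $Pa_D(a)$ and the earlier members.
2. The parents of a bound vertex $y$ are the elements of $\mathrm{view}(y)$, except the bound vertices $x$ with $\mathrm{view}(x)\subseteq\mathrm{view}(y)$.

**Intuition of Definition 3.4.** The view of $y$ is everything that $y$ can be made to know. The members of a block can all be made to know the same things, so they form a clique. Any other vertex keeps its view, apart from the bound vertices that it can recompute.

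Lemmas B.5 and B.8 show that blocks are disjoint, that $\mathcal N(D)$ is a DAG, and that its Markov equivalence class does not depend on the chosen orders.

**Theorem 3.5.** *For any two DAGs $D,D'$ on $\mathbf V$, the following are equivalent.*

1. *$D$ and $D'$ are indistinguishable.*
2. *$D\approx D'$.*
3. *A sequence of moves transforms $D$ into $D'$.*
4. *$\mathcal N(D)$ and $\mathcal N(D')$ have the same skeleton and the same unshielded colliders.*

In particular, indistinguishability does not depend on the numbers of states $d_v$.

**Definition 3.6** (Hereditary essential graph). The graph $\varepsilon^h(D)$ is the essential graph of $\mathcal N(D)$. That is, it has the skeleton of $\mathcal N(D)$, and an edge is directed when all DAGs Markov equivalent to $\mathcal N(D)$ agree on its direction.

By Theorem 3.5, $D\approx D'$ if and only if $\varepsilon^h(D)=\varepsilon^h(D')$. The graph also certifies causal relations.

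**Corollary 3.7.** *Suppose $\varepsilon^h(D)$ contains $x\to y$, and $x$ has no undirected edge to a large vertex. Then every $D'\approx D$ has a directed path from $x$ to $y$ whose interior vertices are all large.*

### 3.1 DIFFERENCES BETWEEN $\mathcal C$-MARKOV AND HEREDITARY $\mathcal C$-MARKOV EQUIVALENCE

If $\mathbf L=\emptyset$, then $\mathcal N(D)=D$ and we recover Markov equivalence. If $\mathbf S=\emptyset$, nothing can be deleted, so two DAGs are indistinguishable exactly when they have the same marginal independences. At both extremes, $\mathcal C$-Markov equivalence is the true limit. In between it can be far from the limit.

**Proposition 3.8.** *For every $k\ge1$ there are $(2^k-1)^k$ DAGs on $2k+2$ vertices, only one of which is large, that are all $\mathcal C$-Markov equivalent and each satisfy $\varepsilon^h(D)=D$.*

*Proof.* Let $u$ be large and let $q,a_1,\dots,a_k,b_1,\dots,b_k$ be small. The vertices $q$ and $u$ have no parents. Each $a_i$ has parents $q$ and $u$. The parents of each $b_j$ are $u$ and an arbitrary nonempty subset of the $a_i$.

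Any two children of $u$ are d-connected through $u$. If $a_i\to b_j$, then one of $q\to a_i\to b_j$ and $q\to a_i\leftarrow u\to b_j$ is open. Conditioning on any $a_i$ or $b_j$ connects $q$ and $u$. So in each DAG, $\mathcal I(D)$ consists of the marginal independence of $q$ and $u$.

All $a_i$ and $b_j$ are bound. We have $\mathrm{view}(a_i)=\mathbf V$ and $\mathrm{view}(b_j)=Pa(b_j)\cup\{b_l:Pa(b_l)\subseteq Pa(b_j)\}$. Hence $\mathcal N(D)=D$. The colliders $q\to a_i\leftarrow u$ are unshielded. Each $a_i\to b_j$ is then forced because $q$ and $b_j$ are non-adjacent, and $u\to b_j$ is forced by acyclicity. ∎

Thus CI tests from $\mathcal C$ cannot tell these DAGs apart, while the next algorithm recovers each of them.

### 3.2 A SOUND AND COMPLETE ALGORITHM

Algorithm 1 keeps the DAGs that fit every histogram and selects one with the most separations. The selection follows the minimality principle used, for example, by Raskutti and Uhler (2018). Distances between histograms are in the $\ell_\infty$ norm.

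**Algorithm 1**

**Input:** $n$ i.i.d. samples, the partition $(\mathbf S,\mathbf L)$, a level $\alpha\in(0,1)$.

1. For $r=1,\dots,n$, compute the empirical histogram $\hat P_n^{[r]}$ and
$$\eta_{n,r}=\sqrt{\frac{1}{2n}\log\frac{2^{r+1}N_r\,n(n+1)}{\alpha}} .$$
2. Let $\mathcal D_n$ be the set of DAGs $G$ with $\mathrm{dist}(\hat P_n^{[r]},\mathcal M_r(G))\le\eta_{n,r}$ for all $r\le n$.
3. Choose $\hat D\in\mathcal D_n$ that maximizes $(|\mathcal I(G)|,|\mathcal J(G)|)$ lexicographically.
4. **Return** $\mathcal D_n$ and $\varepsilon^h(\hat D)$.

Call $G$ a *rival* of $D$ if either $\mathcal I(G)\not\subseteq\mathcal I(D)$, or $\mathcal I(G)=\mathcal I(D)$ and $\mathcal J(G)\not\subseteq\mathcal J(D)$.

**Assumption 3.9** (Hereditary faithfulness). There are $r\ge1$ and $\gamma\in(0,1]$ such that $\mathrm{dist}(P^{[r]},\mathcal M_r(G))\ge\gamma$ for every rival $G$ of $D$.

Theorem 3.5 does not imply that any distribution satisfies this assumption. Its proof refutes different DAGs with different degenerate distributions, and an inequality constraint may hold on an open set. Part (c) below shows that the assumption is nevertheless typical. The reason is that rare values of the large variables can select subpopulations in which the inequalities fail.

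**Theorem 3.10.** *Let the samples be drawn from $P\in\mathcal M(D)$.*

*(a) (Soundness.) With probability at least $1-\alpha$, the set $\mathcal D_n$ contains every $D'\approx D$ for all $n$.*

*(b) (Completeness.) Under Assumption 3.9, on the same event, Algorithm 1 returns $\varepsilon^h(D)$ for all $n\ge n_0$, where*
$$n_0=O\!\left(\gamma^{-2}\Big(r+\log N_r+\log\frac{2}{\alpha\gamma}\Big)\right).$$

*(c) (Typicality.) The distributions that satisfy Assumption 3.9 form an open and dense subset of $\mathcal M(D)$ in total variation.*

*(d) (Optimality.) Consider any procedure, at any sample size, whose output set contains $G$ with probability at least $1-\alpha$ under every distribution in $\mathcal M(G)$, for every DAG $G$. Under $P$, its output contains each $D'\approx D$ with probability at least $1-\alpha$.*

### 3.3 VARIABLES WITH LARGE FINITE SUPPORT

If a large variable has $m$ states, replace state $i$ by a uniform draw from $[i/m,(i+1)/m)$. This preserves the factorization. Parts (a) and (b) then apply, and for given $r$ and $\gamma$ the sample size does not depend on $m$. In contrast, distinctions within a class have a cost that grows with the support.

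**Corollary 3.11.** *Let $D\approx D'$. Take any Bayesian network on $D$ whose large variables have $2^r$ states. Split each of those states into $m$ equally likely states, independently of everything else, where $m$ is a multiple of $k=N_r^{|\mathbf V|}$. Against this distribution, every level-$\alpha$ test of factorization according to $D'$ has power at most $\alpha+|\mathbf L|kn^2/m$.*

### 3.4 TIME COMPLEXITY

A view is computed by applying (C1) and (C2) until nothing changes. So $\varepsilon^h(D)$ can be built, and indistinguishability decided, in polynomial time, although Definition 3.1 involves exponentially many statements.

Algorithm 1 is not efficient. It enumerates DAGs, and by Lemma B.1 each check in Step 2 is a finite semialgebraic feasibility problem. Its purpose is to show that the limit in Theorem 3.5 is attained.

## 4 CONCLUSION

When some variables have large support and no smoothness is assumed, the learnable object is the hereditary $\mathcal C$-Markov equivalence class. It has a graphical description close to the classical one, and it can be much finer than the class targeted by $\mathcal C$-PC.

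Our notion of typicality is topological, and the margin $\gamma$ can be very small. Efficient learning algorithms remain open. So do the corresponding limits with hidden variables, and for collections $\mathcal C$ that are not of the form considered here.

## A GRAPH BASICS

Every vertex is its own ancestor and descendant. A set is *ancestral* if it contains the parents of its members. A path or walk with endpoints outside $\mathbf C$ is *open* given $\mathbf C$ if its non-colliders are outside $\mathbf C$ and its colliders are in $An(\mathbf C)$. Two vertices are d-connected if an open path joins them. We use the following standard facts.

- **(F1)** An open walk between distinct vertices implies an open path between them. Every vertex of an open path is an ancestor of an endpoint or of $\mathbf C$. Two vertices are d-connected given $\emptyset$ exactly when they have a common ancestor. The parents of a vertex d-separate it from its other non-descendants.
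- **(F2)** Two DAGs are Markov equivalent if and only if they have the same skeleton and unshielded colliders (Verma and Pearl, 1990), if and only if M0 moves connect them (Chickering, 1995). They then have the same model.
- **(F3)** A DAG without unshielded colliders has a chordal skeleton. A chordal graph has an acyclic orientation without unshielded colliders in which any prescribed vertex has no parents (Tarjan and Yannakakis, 1984).
- **(F4)** d-separation implies CI. If $x,y$ are d-connected given $\mathbf C$, some Bayesian network on the DAG with binary variables makes them dependent given $\mathbf C$ (Geiger and Pearl, 1990; see also the proof of Lemma 2 in Boeken et al., 2024).

## B PROOFS

### B.1 HISTOGRAMS OF A CAUSAL MODEL

A *relay model* on $D$ at resolution $r$ has independent noises $E_v$, outputs $Y_v$ and messages $M_v$, with
$$Y_v=f_v(M_{Pa(v)},E_v),\qquad M_v=\begin{cases}Y_v,&v\in\mathbf S,\\ (M_{Pa(v)},E_v),&v\in\mathbf L.\end{cases}$$
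The output vector $Y$ ranges over the $N_r$ histogram cells. For a histogram $p$, let $\bar p$ be the distribution that has histogram $p$ and is uniform within each cell.

The next lemma combines the hiding argument of Shah and Peters (2020) with the Carathéodory argument of Rosset et al. (2018).

**Lemma B.1.** *(a) $\mathcal M_r(D)$ is the set of output laws of relay models on $D$. It is compact and semialgebraic.*

*(b) Let $p\in\mathcal M_r(D)$, let $k=N_r^{|\mathbf V|}$, and let $m$ be a multiple of $k$. There is a random $P_\sigma\in\mathcal M(D)$ with $\mathrm{TV}(\mathbb E_\sigma P_\sigma^n,\bar p^{\,n})\le|\mathbf L|kn^2/m$ for all $n$.*

*Proof.* Write $P\in\mathcal M(D)$ as $X_v=g_v(X_{Pa(v)},E_v)$ with independent noises. By induction, $X_v$ is a function of $(M_{Pa(v)},E_v)$, and also of $M_v$. So $P^{[r]}$ is an output law.

An output law is the mean of its conditional laws given $E_v$. By Carathéodory's theorem, it is a convex combination of at most $N_r$ of them. Treating the vertices in turn, we may assume that each noise has at most $N_r$ values. The output laws therefore form a finite union of polynomial images of products of simplices, which is compact and semialgebraic. Moreover, each message now has at most $k$ values, which we code as elements of $\{1,\dots,k\}$.

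Take such a relay model with output law $p$. For each $w\in\mathbf L$, take a bijection
$$\sigma_w:\{1,\dots,k\}\times\{1,\dots,m/k\}\to\{0,\dots,m-1\}.$$
Draw $T_w$ uniformly from $\{1,\dots,m/k\}$ and $U_w$ uniformly from $[0,1)$, all independently. Put $X_v=Y_v$ for small $v$, and
$$X_w=2^{-r}\Big(Y_w+\frac{\sigma_w(M_w,T_w)+U_w}{m}\Big)\qquad(w\in\mathbf L).$$
Every $X_v$ determines $M_v$. Hence each $X_v$ is a function of $X_{Pa(v)}$ and private noise, and it has a conditional density. So the law $P_\sigma$ of $X$ lies in $\mathcal M(D)$ and has histogram $p$. This proves (a).

For (b), choose the $\sigma_w$ independently and uniformly. Condition on the noises $E_v$ of all $n$ samples. The vectors of indices $\sigma_w(M_w,T_w)$ over the $n$ samples are then independent across $w$. Except with probability $\binom n2k/m$, the $n$ values of $T_w$ are distinct. In that case the indices are a uniform sample without replacement, which is within $\binom n2/m$ of an i.i.d. uniform sample in total variation. With i.i.d. uniform indices, the data have law $\bar p^{\,n}$. Summing over $w$ gives the bound. ∎

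Define the *hull*
$$\mathcal H(D)=\{Q:Q^{[r]}\in\mathcal M_r(D)\text{ for all }r\}.$$
It contains $\mathcal M(D)$ and is closed in total variation.

**Lemma B.2.** *$D$ is refutable at $Q$ if and only if $Q\notin\mathcal H(D)$. Consequently, $D$ and $D'$ are indistinguishable if and only if $\mathcal M_r(D)=\mathcal M_r(D')$ for all $r$.*

*Proof.* Let $Q\in\mathcal H(D)$ and $p=Q^{[r]}$. By Lemma B.1, $Q^n$ is within $n\,\mathrm{TV}(Q,\bar p)+|\mathbf L|kn^2/m$ of a mixture of laws $P^n$ with $P\in\mathcal M(D)$. Let $m\to\infty$ and then $r\to\infty$. Dyadic averages of a density converge to it in $L^1$, so the bound tends to zero. Thus $D$ is not refutable at $Q$.

If $Q\notin\mathcal H(D)$, some $Q^{[r]}$ has distance $\gamma>0$ from the compact set $\mathcal M_r(D)$. Reject when the empirical histogram is farther than $\gamma/2$ from that set. By Hoeffding's inequality, the size tends to zero and the power tends to one. ∎

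### B.2 PROOF OF THEOREM 3.5

Lemmas B.3 and B.4 give (1)⇒(2) and (3)⇒(1). The main step is (2)⇒(3), for which we rearrange one DAG, vertex by vertex, into a topological order of the other.

**Lemma B.3.** *If $\mathcal M_1(D)\subseteq\mathcal M_1(D')$, then $\mathcal J(D')\subseteq\mathcal J(D)$.*

*Proof.* Suppose $(\mathbf K,\mathbf C,\{x,y\})\in\mathcal J(D')\setminus\mathcal J(D)$. By (F4), a binary network on $D-\mathbf K$ makes $x,y$ dependent given $\mathbf C$. Spread each large variable uniformly over the corresponding half of $[0,1)$, and set $X_{\mathbf K}=0$. This gives $P\in\mathcal M(D)$ whose histogram $P^{[1]}$ has the dependence.

Choose $P'\in\mathcal M(D')$ with the same histogram at resolution 1. Then $X_{\mathbf K}=0$ almost surely under $P'$. Substituting these constants into the structural equations shows that the remaining variables factorize according to $D'-\mathbf K$. So $X_x$ and $X_y$ are independent given $X_{\mathbf C}$ under $P'$. The variables in $\mathbf C$ are small and are not coarsened, so this independence also holds in the histogram. This is a contradiction. ∎

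**Lemma B.4.** *Moves preserve every $\mathcal M_r(D)$. Hence they preserve $\mathcal H(D)$, $\mathcal J(D)$ and $\mathcal I(D)$.*

*Proof.* For M0, use (F2). Let $D^+$ arise by adding $x\to y$ through M1 or M2. Clearly $\mathcal M_r(D)\subseteq\mathcal M_r(D^+)$.

Conversely, take a relay model on $D^+$. For M1, keep all noises. For M2, choose a large parent $w$ of $x$ and move $E_x$ into the noise of $w$.

We show, along a topological order of $D^+$, that each vertex can compute its old parent messages and old noise from its inputs in $D$. It can then produce its old output, and its new message determines its old message. Only $x$ and $y$ need attention.

- For M1, $y$ reads the old message of $x$ inside the old message of $w$.
- For M2, both $x$ and $y$ are children of $w$, so both can read $E_x$. Since $Pa(x)\subseteq Pa(y)$, the vertex $y$ can compute the old message of $x$.

Thus the output law lies in $\mathcal M_r(D)$. The claim about $\mathcal J$ and $\mathcal I$ follows from Lemma B.3. ∎

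A DAG is *saturated* along a topological order $<$ if neither M1 nor M2 can add an edge $x\to y$ with $x<y$. Any DAG can be saturated along any of its topological orders by adding such edges. In a saturated DAG, the earliest large parent of a non-anchor is an anchor, because of M1.

**Lemma B.5.** *(a) M1 and M2 preserve the anchors, their parent sets, the closed sets and all views.*

*(b) Let $x\ne w$ lie in the block of a large anchor $w$. Then $x$ is a non-anchor, $\mathrm{view}(x)=\langle\{w\}\rangle$, and there is a directed path from $w$ to $x$ whose interior is large. Blocks are disjoint.*

*(c) In a saturated DAG, $Pa(y)=\{x\in\mathrm{view}(y):x<y\}$. In particular, the parents of a block member are the parents of the anchor and the earlier members of the block.*

*Proof.* A closure can be computed by exhausting (C1) and then (C2), because a vertex added by (C2) already has its parents in the set.

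(a) An added edge $x\to y$ points into a non-anchor, and it changes only the closure rules at $y$. The unchanged rule, (C1) at $w$ or (C2) at $x$, forces $x$ into any set that contains the old parents of $y$. So the closed sets and views are unchanged.

(b) The set $\langle\{w\}\rangle$ arises from $\{w\}\cup Pa(w)$ by (C2). Each added vertex $x$ has a large parent, which is $w$ or was added earlier. This gives the path. Hence $w\in\mathrm{view}(x)\subseteq\langle\{w\}\rangle$, and the two sets are equal. Since $w$ is the only large anchor in this set, $x$ belongs to no other block.

(c) The set $Pa(y)$ satisfies (C1) by saturation, so $\mathrm{view}(y)$ arises from it by (C2). Suppose some vertex earlier than $y$ is added, and let $x$ be the first one added. Its parents are earlier than $y$, so they lie in $Pa(y)$. Then M2 could add $x\to y$, a contradiction. ∎

**Lemma B.6.** *Let $D\approx D'$, and let $D$ be saturated along $<$. If $x<y$ and $x\notin Pa_D(y)$, then every directed path from $x$ to $y$ in $D'$ meets $Pa_D(y)$.*

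*Proof.* Put $\mathbf K=Pa_D(y)\cap\mathbf S$. Let $t$ be the earliest vertex that has a directed path to $x$ in $D$ containing no vertex of $Pa_D(y)$. Possibly $t=x$.

By this choice, $Pa_D(t)\subseteq Pa_D(y)$. Since $t<y$ and $t\notin Pa_D(y)$, saturation implies that $t$ is an anchor. So $t$ has no parents in $D-\mathbf K$. Again by saturation, the ancestors of $y$ in $D-\mathbf K$ are $y$ and its large parents. Therefore $t$ and $y$ have no common ancestor in $D-\mathbf K$, while $t$ and $x$ do.

Both statements also hold in $D'-\mathbf K$. Hence $D'-\mathbf K$ has no directed path from $x$ to $y$. ∎

The next lemma needs only $\mathcal C$-Markov equivalence. This will matter in Section B.4.

**Lemma B.7.** *Let $D\sim_{\mathcal C}D'$ with $D$ saturated. Let $\mathbf A$ be ancestral in both DAGs, and let $s\notin\mathbf A$ satisfy $\mathbf O:=Pa_{D'}(s)\subseteq\mathbf A$. Put $\mathbf Z=An_D(s)\setminus\mathbf A$.*

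*(a) Every anchor $z$ of $D$ in $\mathbf Z$ satisfies $\mathbf O\subseteq Pa_D(z)$.*

*(b) If $\mathbf O\subseteq\mathbf S$, then $D$ is Markov equivalent to a DAG in which $Pa(s)=\mathbf O$ and all parent sets outside $\mathbf Z$ are unchanged.*

*Proof.* (a) Put $\mathbf C=Pa_D(z)\subseteq\mathbf S$. In $D$, and hence in $D'$, the set $\mathbf C$ d-separates $z$ from every vertex of $\mathbf A\setminus\mathbf C$.

Suppose $u\in\mathbf O\setminus\mathbf C$. Then $z\ne s$, because $u$ and $s$ are adjacent in $D'$. A directed path from $z$ to $s$ in $D$ avoids $\mathbf C$. So $D'$ has a path $\pi$ from $z$ to $s$ that is open given $\mathbf C$.

The path $\pi$ contains no vertex of $\mathbf A\setminus\mathbf C$, since the subpath from $z$ to that vertex would be open. Its last edge cannot point into $s$, since the tail of that edge would be a non-collider in $\mathbf A$. Appending $s\leftarrow u$ therefore gives an open path from $z$ to $u$, a contradiction.

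(b) Parents, anchors and blocks below refer to $D$.

*Step 1: $Pa(z)\cap\mathbf A=\mathbf O$ for all $z\in\mathbf Z$.* A parent $q\in\mathbf A\setminus\mathbf O$ would give a path $q\to z\to\cdots\to s$ that is open given $\mathbf O$. But $\mathbf O$ d-separates $q$ from $s$ in $D'$. So $Pa(z)\cap\mathbf A\subseteq\mathbf O$.

The reverse inclusion holds for anchors by (a). A non-anchor $z$ has a large parent $w$ that is an anchor. As $\mathbf O\subseteq\mathbf S$, we have $w\in\mathbf Z$. Thus $\mathbf O\subseteq Pa(w)\subseteq Pa(z)$.

*Step 2: the induced subgraph $D[\mathbf Z]$ has no unshielded collider.* Otherwise take one, $t\to c\leftarrow t'$, with $c$ earliest.

We first show that each vertex of $\mathbf Z$ before $c$ lies in a block. Let $w\in\mathbf Z$ be a large anchor, and let $x\in\mathbf Z$ be a child of $w$ before $c$. Any other parent of $x$ lies in $\mathbf O\subseteq Pa(w)$, or lies in $\mathbf Z$ and is adjacent to $w$. It is thus a parent of $w$ or an earlier child of $w$. By induction, $x\in\langle\{w\}\rangle$. Every non-anchor in $\mathbf Z$ has such a parent $w$, which proves the claim.

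By Lemma B.5(c), blocks are cliques. So $t$ and $t'$ lie in different blocks, with anchors $a,a'\in\mathbf Z$ respectively. By symmetry, assume $a'<a$. Put $\mathbf C=Pa(a)$, so that $\mathbf O\subseteq\mathbf C\subseteq\mathbf S$.

Every ancestor of $t'$ lies in the block of $a'$ or precedes $a'$. Hence $t'$ is not a descendant of $a$. Also $t'\notin\mathbf C$, because $\mathbf C\subseteq Pa(t)$. So $\mathbf C$ d-separates $a$ and $t'$.

On the other hand, both $a$ and $t'$ have directed paths to $s$ through $c$. After their first vertex, these paths consist of descendants of $a$, so they are open given $\mathbf C$. Hence $D'$ has open paths from $s$ to $a$ and to $t'$. Both begin with an edge out of $s$, because $Pa_{D'}(s)\subseteq\mathbf C$. Together they form an open walk between $a$ and $t'$, a contradiction.

*Step 3.* By (F3), reorient $D[\mathbf Z]$ acyclically and without unshielded colliders so that $s$ has no parent in $\mathbf Z$. The whole graph stays acyclic because $\mathbf A$ and $\mathbf A\cup\mathbf Z$ are ancestral. By Steps 1 and 2, the unshielded colliders are unchanged. Now apply (F2). ∎

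**Lemma B.8.** *$\mathcal N(D)$ is a DAG that can be reached from $D$ by moves. Its Markov equivalence class is independent of the orders within blocks and is preserved by moves on $D$.*

*Proof.* We use the following observation twice. If the members of a clique have the same parents outside it, then reordering the clique changes neither the skeleton nor the unshielded colliders.

Take a topological order of $D$. Move the other members of each block, in their order, to just after its anchor. The result $<$ is still topological, since their parents are parents of the anchor or earlier members.

Let $y$ be bound, and let $x$ be a parent of $y$ in $\mathcal N(D)$. There are two possibilities.

- (i) The vertex $x$ lies in the closure of $Pa_D(y)$ under (C1). Then $D$ has a directed path from $x$ to $y$ whose interior is large.
- (ii) The vertex $x$ is added by (C2). Then $\mathrm{view}(x)\subseteq\mathrm{view}(y)$, so $x$ is not bound. It is therefore a non-anchor in the block of a large anchor $w\in\mathrm{view}(y)$. Being an anchor, $w$ falls under (i).

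In both cases $x<y$.

Saturate $D$ along $<$. By Lemma B.5, we obtain $\mathcal N(D)$, with blocks ordered by $<$, by deleting the edges $x\to y$ between bound vertices with $\mathrm{view}(x)\subseteq\mathrm{view}(y)$. Delete them in decreasing order of $x$. When $x\to y$ is deleted, all edges with tails before $x$ are still present, so $Pa(x)\subseteq Pa(y)$. Each deletion is thus an inverse M2.

Blocks are consecutive in $<$, so reordering them preserves acyclicity. By the observation, it also preserves the Markov equivalence class.

It remains to prove invariance under moves. For M1 and M2, this is Lemma B.5(a). Consider reversing $x\to y$ by M0, and put $\mathbf O=Pa(x)$.

*Case 1: $\mathbf O$ contains a large vertex.* The reversal is an inverse M2 followed by M2.

*Case 2: $\mathbf O\cup\{x,y\}\subseteq\mathbf S$.* Both vertices remain small anchors. The closed sets, the blocks and the other views are unchanged. So $\mathcal N(D)$ undergoes the same M0.

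*Case 3: $\mathbf O\subseteq\mathbf S$, and $x$ or $y$ is large.* In both DAGs, the closure rules at $x$ and $y$ say the same thing: a set that contains a large member of $\{x,y\}$ must contain $\mathbf O\cup\{x,y\}$. So the closed sets agree, as do the views of all other vertices.

Put $\mathbf T=\langle\mathbf O\cup\{x,y\}\rangle\setminus\mathbf O$. In each DAG, exactly one of $x,y$ is a large anchor, and its closure is $\mathbf T\cup\mathbf O$. Thus $\mathbf T$ is its block, together with the other vertex if that is a small anchor. All other blocks agree, and hence so do the bound vertices. In both normal forms, $\mathbf T$ is a clique whose members have outside parents $\mathbf O$. With the same orders in the other blocks, all other parent sets agree. The observation completes the proof. ∎

**Proof of Theorem 3.5.** Lemmas B.2 and B.3 give (1)⇒(2). Lemmas B.2 and B.4 give (3)⇒(1). Lemma B.8 and (F2) give (3)⇔(4).

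For (2)⇒(3), note that moves on either DAG preserve $D\approx D'$ by Lemma B.4. Saturate $D'$ along a topological order $v_1,v_2,\dots$. We show by induction on $i$ that moves bring $D$ to a DAG with a topological order that begins $v_1,\dots,v_i$.

Put $\mathbf A=\{v_1,\dots,v_{i-1}\}$, $s=v_i$ and $\mathbf O=Pa_{D'}(s)$. Saturate $D$ along an order that begins $v_1,\dots,v_{i-1}$, and put $\mathbf Z=An_D(s)\setminus\mathbf A$. If $\mathbf O\subseteq\mathbf S$, then Lemma B.7(b) and (F2) complete the step.

Otherwise $\mathbf O$ contains a large vertex, and three facts hold.

- No vertex of $\mathbf Z$ is an anchor of $D$, by Lemma B.7(a).
- We have $\mathbf O\subseteq Pa_D(s)$, by Lemma B.6 applied to the edges of $D'$ into $s$.
- We have $Pa_D(z)\cap\mathbf A\subseteq\mathbf O$ for $z\in\mathbf Z$. Otherwise $D$ has a directed path from $\mathbf A\setminus\mathbf O$ to $s$ that avoids $\mathbf O$. This contradicts Lemma B.6 with the two DAGs exchanged.

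List $\mathbf Z\setminus\{s\}$ as $z_1<\dots<z_l$. Then $Pa_D(z_j)\subseteq\mathbf O\cup\{z_1,\dots,z_{j-1}\}$. Saturation and induction on $j$ give $Pa_D(s)=\mathbf O\cup\{z_1,\dots,z_l\}$. Delete the edges $z_l\to s,\dots,z_1\to s$ in this order. Each deletion is an inverse M2. Afterwards $Pa_D(s)=\mathbf O\subseteq\mathbf A$, which completes the step.

In the end, the two DAGs share a topological order. Saturate $D$ along it. Applying Lemma B.6 to single edges, in both directions, shows that the two DAGs are equal. ∎

### B.3 PROOF OF COROLLARY 3.7

The edge $x\to y$ belongs to $\mathcal N(D')$. Edges within a block of $D'$ are undirected in the essential graph, since the block can be reordered. So $x$ and $y$ do not share a block, and by hypothesis $x$ is not a non-anchor member of a block.

If $y$ lies in the block of an anchor $a$, then $x\in Pa_{D'}(a)$. Either $y=a$, or Lemma B.5(b) supplies the rest of the path. If $y$ is bound, then case (i) in the proof of Lemma B.8 applies. ∎

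### B.4 PROOF OF THEOREM 3.10

The main work is part (c). We first show that two $\mathcal C$-Markov equivalent DAGs can be made to agree on the anchors of one of them. We then hide an arbitrary distribution in a rare event, and recover it by reweighting those anchors.

**Lemma B.9.** *If $D\sim_{\mathcal C}G$, then moves transform $G$ into a DAG in which every anchor of $D$ has the same parents as in $D$.*

*Proof.* By Lemmas B.4 and B.5(a), we may assume that $D$ is saturated. Starting from $\emptyset$, we grow a set $\mathbf A$ that is ancestral in both DAGs and on which the conclusion holds.

Suppose some $s\notin\mathbf A$ has $Pa_D(s)\subseteq\mathbf A\cap\mathbf S$. Saturate $G$ along an order that lists $\mathbf A$ first. This does not change the parents of anchors. Apply Lemma B.7(b) to the pair $(G,D)$, and add $s$ to $\mathbf A$.

Otherwise, consider the directed graph on $\mathbf V\setminus\mathbf A$ that has the edges of both DAGs. Let $\mathbf B$ be a strongly connected component with no incoming edge in this graph. Then $\mathbf A\cup\mathbf B$ is ancestral in both DAGs. It suffices to show that $\mathbf B$ contains no anchor of $D$, for we can then add $\mathbf B$ to $\mathbf A$.

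Suppose that $z$ is the earliest anchor of $D$ in $\mathbf B$, and put $\mathbf C=Pa_D(z)$. In the present case $\mathbf C\not\subseteq\mathbf A$, so $\mathbf B$ contains a parent of $z$. By strong connectivity, there is an edge $x\to y$ inside $\mathbf B$ with $x\in De_D(z)$ and $y\notin De_D(z)$. This edge must belong to $G$.

We have $x\notin\mathbf C$. Also, $x$ equals $z$ or is d-connected to $z$ given $\mathbf C$, in $D$ and hence in $G$. If $y\notin\mathbf C$, the edge $x\to y$ would d-connect $z$ to $y$ in $G$. But $\mathbf C$ d-separates them in $D$. So $y\in\mathbf C$.

By the choice of $z$, the vertex $y$ is a non-anchor of $D$. It therefore has a large parent $w$ in $D$ that is an anchor. By the same choice, $w\in\mathbf A$.

Put $\mathbf U=An_G(\{w,y\})$ and $\mathbf C_0=(\mathbf C\cap\mathbf U)\setminus\{y\}$. Since $w$ and $y$ are adjacent in $D$, the DAG $G$ has a path $\pi$ from $w$ to $y$ that is open given $\mathbf C_0$. By (F1), $\pi$ lies in $\mathbf U$. So its interior non-colliders avoid $\mathbf C$, and its colliders lie in $An_G(\mathbf C)$.

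No child of $y$ in $G$ lies in $\mathbf U$, because $G$ is acyclic and $An_G(w)\subseteq\mathbf A$. Hence $\pi$ ends with an arrowhead at $y$. Continue $\pi$ by $y\leftarrow x$, and then by an open path from $x$ to $z$ if $x\ne z$. This walk is open given $\mathbf C$, since $y\in\mathbf C$ is a collider on it.

But in $D$, the large vertex $w$ is neither a parent nor a descendant of $z$. So $\mathbf C$ d-separates them, a contradiction. ∎

**Lemma B.10.** *Let $D\sim_{\mathcal C}G$. If $\mathcal H(G)$ contains a nonempty relatively open subset of $\mathcal M(D)$, then $\mathcal M_r(D)\subseteq\mathcal M_r(G)$ for all $r$.*

*Proof.* By Lemmas B.4 and B.9, we may assume that every anchor of $D$ has the same parents in $G$. Anchors and parents below refer to $D$.

Choose $P$ in the open set. By mixing each kernel with a small multiple of the uniform kernel, we may assume that its kernels $p_v$ are bounded away from zero. Let $R\in\mathcal M(D)$ be arbitrary, with kernels $\rho_v$.

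*Hiding $R$.* Let $\delta=2^{-j}$ and $I=[0,\delta)$. Define $Q\in\mathcal M(D)$ by the following kernels.

- A small anchor $a$ uses $p_a$.
- A large anchor $a$ draws from $\rho_a$ and multiplies the result by $\delta$, with probability $\delta$. Otherwise it draws from $p_a$ conditioned on the complement of $I$.
- A non-anchor $v$ uses $p_v$ unless all its large parents lie in $I$. In that case it divides their values by $\delta$ and draws from $\rho_v$. If $v$ is large, it multiplies the result by $\delta$.

Couple $P$ and $Q$ along a topological order. Until a large variable falls in $I$, their kernels differ only at large anchors. There the difference tends to zero with $\delta$, uniformly over the finitely many parent configurations. Also $P(X_w\in I)\to0$ for each large $w$. So $\mathrm{TV}(P,Q)\to0$.

Fix $j$ so large that $Q\in\mathcal H(G)$ and every configuration of $X_{\mathbf S}$ has positive probability under $Q$.

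*Recovering $R$.* Put $h_a=\rho_a/p_a$ for a small anchor $a$, and $h_a=\delta^{-1}\mathbf 1\{X_a\in I\}$ for a large anchor $a$. Let $h=\prod_ah_a$. Each $h_a$ depends only on $X_a$ and $X_{Pa(a)}$, through their cell at resolution $j$. For every parent configuration $c$,
$$\mathbb E_Q[h_a\mid X_{Pa(a)}=c]=1.\tag{1}$$
So $hQ$ is the distribution obtained by multiplying the kernel of each anchor $a$ by $h_a$. By induction along the order, every large variable lies in $I$ under $hQ$. Thus $hQ$ is $R$ with all large coordinates multiplied by $\delta$.

Fix $r$, and choose $P'\in\mathcal M(G)$ with the same histogram as $Q$ at resolution $r+j$. Then (1) also holds for $P'$. Each anchor $a$ has the same parents in $G$, and each parent configuration has positive probability. Hence multiplying the kernel of $a$ in $P'$ by $h_a$ again gives a kernel. It follows that $hP'\in\mathcal M(G)$.

The distributions $hP'$ and $hQ$ have the same histogram at resolution $r+j$. This histogram is $R^{[r]}$, with the labels of large variables confined to $\{0,\dots,2^r-1\}$. A relay model on $G$ for it is therefore a relay model at resolution $r$ for $R^{[r]}$. By Lemma B.1, $R^{[r]}\in\mathcal M_r(G)$. ∎

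**Proof of Theorem 3.10.**

(a) By Hoeffding's inequality,
$$\Pr\big(\|\hat P_n^{[r]}-P^{[r]}\|_\infty>\eta_{n,r}\big)\le2N_re^{-2n\eta_{n,r}^2}=\frac{\alpha}{2^rn(n+1)} .$$
These bounds sum to $\alpha$ over all $n,r\ge1$. When no such deviation occurs, $D\in\mathcal D_n$ for all $n$. The same holds for each $D'\approx D$, by Theorem 3.5 and Lemma B.2.

(b) On that event, all rivals are excluded once $n\ge r$ and $2\eta_{n,r}<\gamma$. This holds for all $n\ge n_0$ with $n_0$ of the stated order. Every remaining $G$ has $\mathcal I(G)\subseteq\mathcal I(D)$, and in case of equality $\mathcal J(G)\subseteq\mathcal J(D)$. Since $D\in\mathcal D_n$, the maximizer satisfies $\mathcal J(\hat D)=\mathcal J(D)$. Theorem 3.5 gives $\varepsilon^h(\hat D)=\varepsilon^h(D)$.

(c) There are finitely many rivals, each $\mathcal M_r(G)$ is compact, and exclusion at one resolution persists at finer ones. So Assumption 3.9 says exactly that $P\notin\mathcal H(G)$ for every rival $G$. Hulls are closed. It remains to show that $\mathcal M(D)\cap\mathcal H(G)$ has empty interior in $\mathcal M(D)$ for each rival $G$.

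Suppose first that $\mathcal I(G)=\mathcal I(D)$ and $\mathcal J(G)\not\subseteq\mathcal J(D)$. A nonempty interior would give $\mathcal M_1(D)\subseteq\mathcal M_1(G)$ by Lemma B.10. This contradicts Lemma B.3.

Otherwise some statement $(x\perp\!\!\!\perp y\mid\mathbf C)$ lies in $\mathcal I(G)\setminus\mathcal I(D)$. Every histogram in $\mathcal M_1(G)$ satisfies the quadratic equations of this independence. By (F4), some $R\in\mathcal M(D)$ has a histogram $R^{[1]}$ that violates one of them.

Given $P\in\mathcal M(D)$, let $P_t$ have kernels $(1-t)p_v+t\rho_v$, where $p_v$ and $\rho_v$ are the kernels of $P$ and $R$. This is the interpolation of Boeken et al. (2024). Evaluated at $P_t^{[1]}$, the violated equation is a polynomial in $t$ that is nonzero at $t=1$. So $P_t\notin\mathcal H(G)$ for all but finitely many $t$. Since $\mathrm{TV}(P_t,P)\le|\mathbf V|t$, the point $P$ is not interior.

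(d) Excluding $D'$ from the output is a level-$\alpha$ test of $\mathcal M(D')$. By Theorem 3.5, $D'$ is not refutable at $P$. So it is excluded with probability at most $\alpha$. ∎

### B.5 PROOF OF COROLLARY 3.11

Let $p$ be the law of the network before splitting. Then $p\in\mathcal M_r(D)=\mathcal M_r(D')$ by Theorem 3.5 and Lemma B.2. Apply Lemma B.1(b) to $D'$, and record only the interval of length $2^{-r}/m$ that contains each large variable. This turns $\bar p$ into the split network.

The recorded values still determine the messages. So each $P_\sigma$ becomes a Bayesian network on $D'$ with the same finite state space. Recording cannot increase total variation distance, and the bound follows. ∎
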